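# ON THE MEMORY REQUIRED FOR UNIVERSAL DISCRIMINATION OF INDIVIDUAL SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal discriminator accepts every $n$-tuple accepted by some $k$-state discriminator of a given false-alarm level, and may exceed that level by a factor $\alpha^{n\varepsilon}$, where $\alpha$ is the alphabet size. A search over all machines attains $\varepsilon=O(\log n/n)$. We bound from below the cost of any deterministic sequential substitute for this search. For fixed $k\ge2$ and $\varepsilon\ge(\log n)/n$, a discriminator with $K$ states that makes $p$ passes over its input satisfies $K^p=\Omega(\varepsilon^{-(D_k-1)/2})$. Here $D_k=k^{(\alpha-1)k}e^{O(k)}$ counts the linearly independent statistics of $k$-state machines. We also construct finite-state universal discriminators. Their exponent is within a factor $O(k)$ of the lower bound. For strongly connected competitors and a sufficiently small false-alarm exponent, it is within an additive $O(k)$.

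## SUMMARY

A finite-state machine (FSM) over an alphabet $A$ of $\alpha\ge2$ letters consists of a state set $S$, a next-state function $f:S\times A\to S$, and an initial state $z_0$. It is *strongly connected* if every state can be reached from every other. A finite-state discriminator has, in addition, a real output function $g$ and a threshold $t$. It accepts $x=x_1^n$, thereby declaring that $x$ is not pure noise, if its accumulator satisfies
$$\sum_{i=1}^n g(z_{i-1},x_i)\ge t,\qquad z_i=f(z_{i-1},x_i).$$

Fix $k$ and $\lambda\in(0,1)$. We call a set $S_U\subseteq A^n$, or a machine that accepts it, *universal with slack* $\varepsilon$ if
$$S_1\subseteq S_U \tag{1}$$
for every set $S_1$ of at most $\alpha^{(1-\lambda)n}$ strings that is the accepted set of a discriminator with at most $k$ states, and
$$|S_U|\le\alpha^{(1-\lambda+\varepsilon)n}. \tag{2}$$

The problem is due to Ziv [1]. The formulation is that of Weinberger, Ziv, and Lempel [2], with their nesting condition absorbed into (1). They attain slack $O(\log n/n)$ by computing the empirical entropy of the input under each machine, and they prove this order optimal when $(\alpha-1)k>2$. They remark that their universal machine is not an FSM, and that they are unable to shorten the list of machines examined. In this paper we ask how far their construction can be improved in these two respects.

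For the lower bound we allow a wider class of devices. A *$p$-pass machine with $K$ states* is deterministic and reads its input $p$ times from left to right. Its next-state and output functions may depend on $n$, $\lambda$, the pass, and the position. All its outputs are added in one real accumulator, which is compared with a threshold at the end. A streaming algorithm with $\log_2K$ bits of memory is a special case, whatever its running time.

Let $\mathcal F_k$ be the set of strongly connected FSMs with at most $k$ states, up to isomorphism, with every choice of initial state. Running them all in parallel gives a *product machine*. A *closed class* $Q$ is a strongly connected set of reachable product states that no transition leaves. Let $W(Q)$ be the real linear span of the indicator functions on $Q$ of the events "machine $M$ is in state $z$." Define
$$R_k\triangleq\max_Q\dim W(Q),\qquad D_k\triangleq(\alpha-1)(R_k-1).$$
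Lemma 1 below identifies $D_k$ as the number of independent transition counts that remain once the letter counts are fixed. For $k\ge2$, the constant function and the parities of two letters are independent, so $D_k\ge2(\alpha-1)\ge\alpha$. Logarithms are natural unless a base is shown.

**Theorem 1:** Let $k\ge2$ and $0<\lambda<1$. There is a constant $c=c(\alpha,k,\lambda)>0$ such that, for all $n\ge2$ and $\varepsilon\ge(\log n)/n$, every universal $p$-pass machine with $K$ states and slack $\varepsilon$ satisfies
$$K^p\ge c\,\varepsilon^{-(D_k-1)/2}.$$
This holds even if (1) is required only for strongly connected discriminators.

**Theorem 2:** For fixed $\alpha$, as $k\to\infty$,
$$(1-o(1))\,k^2(k!)^{\alpha-1}\le R_k\le \frac{k^{\alpha k+3}}{k!}.$$
Consequently, $D_k=k^{(\alpha-1)k}e^{O(k)}$.

Exhaustive search can be carried out with $O(k\log n)$ bits of memory and one pass per machine, for a total of $k^{(\alpha-1)k}e^{O(k)}$ passes. By Theorem 1, a device with $B\log_2 n$ bits that attains slack $O(\log n/n)$ needs at least $(D_k-1)/(2B)-o(1)$ passes. Thus, with memory $k^{O(1)}\log n$, the logarithm of the number of passes cannot be reduced to first order.

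The bound also applies to compression. Let $\hat H(x\mid M)$ be the empirical entropy of a letter of $x$ conditioned on the state of $M$.

**Corollary:** Let $k,n\ge2$ and $\varepsilon\ge(\log n)/n$. Suppose that a $p$-pass machine with $K$ states produces a one-to-one binary code for $A^n$, writing a binary word at each step. If its code length satisfies
$$L(x)\log2\le n\hat H(x\mid M)+n\varepsilon$$
for every $x$ and every $M$ with at most $k$ states, then $K^p\ge c(\alpha,k)\,\varepsilon^{-(D_k-1)/2}$.

Work after [2] has refined the redundancy attainable with unrestricted memory, both for mixtures over machines [3] and for one-to-one codes [4], [5]. Memory bounds are known against a single parametric class [6], [7] and against Markov models [8]. They are also known for experts whose advice is a free part of the input [9], whereas here one string determines the behavior of all the competitors. Lower bounds for efficient prediction of hidden Markov sources [10], [11] rest on hardness assumptions. We know of no earlier unconditional bound showing a superexponential memory cost for an unknown next-state function.

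Next, we show that the universal machine can be an FSM, and that Theorem 1 is nearly tight.

**Theorem 3:** Let $k\ge2$. There is a constant $C_0=C_0(\alpha,k)$ such that the following hold for all large $n$ and $C_0(\log n)/n\le\varepsilon\le1/2$. The implied constants depend only on $\alpha$ and $k$.

a) For every $\lambda\in(0,1)$, there is a universal finite-state discriminator with slack $\varepsilon$ and
$$O\big((\varepsilon^{-1}\log(1/\varepsilon))^{3kD_k}\big)$$
states.

b) Let $0<\lambda\le\lambda_k\triangleq(2\alpha)^{-k-2}/(k\log\alpha)$, and require (1) only for strongly connected discriminators. Then the number of states can be reduced to
$$O\big((\varepsilon^{-1}\log^2(1/\varepsilon))^{e_k}\big),\qquad e_k\triangleq\frac{D_k+(\alpha-1)(k+1)}2+1.$$

In both constructions only the threshold depends on $\lambda$, so the accepted sets are nested.

In the setting of part b), the optimal exponent is therefore $D_k/2+O(k)$. By comparison, if the competitors share one known strongly connected machine, the construction of part a) needs only $(\alpha-1)k+1$ counters. Ignorance of $f$ leaves the order of the slack unchanged, but raises the exponent from at most linear in $k$ to superexponential.

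These results hold for fixed $k$, and Theorem 1 is informative only when $1/\varepsilon$ is very large in terms of $k$. Whether the coefficient $1/2$ of $D_k$ is attainable outside the setting of part b) remains open.

## PROOFS

Put $h=(1-\lambda)\log\alpha$. The letters $c,C$ denote positive constants that depend only on $\alpha,k,\lambda$ and may change from line to line. A *source on $M$* is a family $\theta$ of distributions $\theta(\cdot\mid z)$. It assigns the probability $P_\theta(x)=\prod_i\theta(x_i\mid z_{i-1})$, and $n\hat H(x\mid M)=-\max_\theta\log P_\theta(x)$.

Write $sw$ for the state reached from $s$ on reading a word $w$. If $sw=s$, call $w$ a *loop* at $s$. For a product state $s$, let $N(s,w)$ be the vector whose $(M,z,a)$ coordinate counts how often $M$ reads $a$ in state $z$ during this run. Let $V(Q)$ be the span of the count vectors of all loops in $Q$. For any fixed $s\in Q$, each of these vectors is a difference of the vectors of two loops at $s$.

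**Lemma 1:** We have $\dim V(Q)=(\alpha-1)\dim W(Q)+1$. The subspace on which all letter counts vanish has dimension $(\alpha-1)(\dim W(Q)-1)$.

*Proof:* Write $W=W(Q)$ and $R=\dim W$. The space $W$ contains the constants and is invariant under $\phi(s)\mapsto\phi(sa)$ for each letter $a$.

Every linear functional on $V(Q)$ is obtained by summing, along the run, a function $g(s,a)$ with $g(\cdot,a)\in W$ for each $a$. These functions form a space of dimension $\alpha R$. Since $Q$ is strongly connected, the functional is zero exactly when $g(s,a)=\phi(sa)-\phi(s)$ for some function $\phi$ on $Q$.

We claim that such a $\phi$ lies in $W$. Let $\Pi\phi(s)=\alpha^{-1}\sum_a\phi(sa)$, so that $(I-\Pi)\phi\in W$. The kernel of $I-\Pi$ consists of the constants. Hence $I-\Pi$ maps $W$ onto the elements of $W$ with stationary mean zero. It follows that $\phi$ differs from an element of $W$ by a constant, as claimed.

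Conversely, every $\phi\in W$ gives such a $g$. Thus $\dim V(Q)=\alpha R-(R-1)$. Finally, for each letter $a$, the class $Q$ contains a loop that uses only $a$. The letter-count map therefore has rank $\alpha$. ∎

The next lemma says that a random walk cannot be kept in small sets by corrections of small total size.

**Lemma 2:** Let $D\ge2$, and let $\xi_1,\dots,\xi_\ell$ be independent and uniform on $\{0,1\}^D$. Put $Y_0=0$ and $Y_t=Y_{t-1}+\xi_t+e_t$, where $e_t\in\mathbb Z^D$ is a function of $\xi_1,\dots,\xi_t$. Let $B_1,\dots,B_\ell\subset\mathbb Z^D$ be fixed sets of at most $J$ points each, where $J\ge1$. Then, for $\beta\ge1$,
$$\Pr\Big\{Y_t\in B_t\text{ for all }t,\ \ \sum_t\|e_t\|_1\le\beta\sqrt\ell\Big\}\le C_D\,\beta J^{1/D}\ell^{-1/2},$$
where $C_D$ depends only on $D$.

*Proof:* Set $e_t=0$ from the first time at which the total would exceed $\beta\sqrt\ell$. This leaves the process unchanged on the event in question, so we may assume that the bound on the total always holds.

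Let $\nu_\tau$ be the law of a sum of $\tau$ steps $\xi_i$, which is a product of $D$ binomial laws. By the standard binomial estimates, for every coordinate vector $u$,
$$\max_y\nu_\tau(y)\le C_D(\tau+1)^{-D/2},$$
$$\max_y|\nu_\tau(y+u)-\nu_\tau(y)|\le C_D(\tau+1)^{-(D+1)/2},$$
$$\sum_y|\nu_\tau(y+u)-\nu_\tau(y)|\le C_D(\tau+1)^{-1/2}.$$
Define $F_t(y)=\sum_{i=t}^{\ell}\nu_{i-t}(B_i-y)$. Using $\min(1,v)\le v^{1/D}$, we get
$$0\le F_t\le C_DJ^{1/D}\sqrt\ell.$$
Splitting the following sum at $\tau=J^{2/D}$, we also get
$$|F_t(y+u)-F_t(y)|\le C_D\sum_{\tau\ge1}\min\big(\tau^{-1/2},J\tau^{-(D+1)/2}\big)\le C_DJ^{1/D}.$$
For $t<\ell$ we have $F_t(y)=1_{B_t}(y)+E\,F_{t+1}(y+\xi_{t+1})$, and hence
$$\Pr\{Y_t\in B_t\}\le E\,F_t(Y_t)-E\,F_{t+1}(Y_{t+1})+C_DJ^{1/D}E\|e_{t+1}\|_1.$$
Since $F_\ell=1_{B_\ell}$, summation gives $\sum_{t\le\ell}\Pr\{Y_t\in B_t\}\le C_D\beta J^{1/D}\sqrt\ell$. The left side is at least $\ell$ times the probability to be bounded. ∎

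**Proof of Theorem 1:** Write $D=D_k$. By decreasing the constant in the theorem, we may assume that $\varepsilon$ is below any prescribed constant, and hence that $n$ is large. Suppose that
$$K^p\le\gamma\,\varepsilon^{-(D-1)/2}, \tag{3}$$
where $0<\gamma\le1$. We derive a contradiction when $\gamma$ is a sufficiently small constant.

*Step 1: A type class that is mostly rejected.* Fix a class $Q$ with $\dim W(Q)=R_k$, a state $s_*\in Q$, and a word $u$ that leads the product machine to $s_*$. Put $n'=n-|u|$. There are a constant $b>0$ and a type $P$ of $n'$-tuples, with all entries at least $b$, such that
$$0\le n'H(P)-\big[nh+n\varepsilon\log\alpha+\alpha\log(n+1)+\log4\big]\le C.$$
To find $P$, start near a fixed positive distribution of entropy below $h$. Repeatedly move one symbol from a most frequent letter to a least frequent one. Each move changes $n'H$ by at most $C$, and the entropy eventually approaches $\log\alpha$.

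Let $T$ be the set of strings $ux'$ with $x'$ of type $P$. Then $|T|\ge(n+1)^{-\alpha}e^{n'H(P)}\ge4|S_U|$, so at least three quarters of $T$ is rejected. Regarding $P$ as a memoryless source, we have
$$\log P(x)\ge-nh-Cn\varepsilon\qquad(x\in T). \tag{4}$$

*Step 2: Rejected strings have similar counts.* Fix $M\in\mathcal F_k$, a state $z$, and a letter $a$. Put
$$\psi(z',a')=1\{z'=z\}\big(1\{a'=a\}-P(a)\big).$$
Both choices of sign in $\theta(a'\mid z')=P(a')(1\pm\sqrt\varepsilon\,\psi(z',a'))$ define sources on $M$. The set $\{y:P_\theta(y)\ge e^{-nh}\}$ has at most $e^{nh}$ elements and is the accepted set of a discriminator with output $\log\theta$. By (1), every rejected $x$ satisfies $\log P_\theta(x)<-nh$.

Now use (4) and the inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. For every rejected $x\in T$, the transition counts $N_{za}$ and state counts $N_z=\sum_aN_{za}$ of $M$ satisfy
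$$|N_{za}-P(a)N_z|\le Cn\sqrt\varepsilon.$$

Let $\Delta$ be the difference of the count vectors of two rejected strings in $T$ that end in the same product state. On each $M$, it is a signed circulation of total mass zero. The map $\Delta\mapsto(\Delta_{za}-P(a)\Delta_z)$ is injective on such circulations. Indeed, for an element of its kernel, $(\Delta_z)$ is a stationary signed measure of mass zero for an irreducible chain, and so it vanishes. By compactness, the inverse is bounded uniformly over $P\ge b$. Therefore
$$\|\Delta\|_\infty\le Cn\sqrt\varepsilon. \tag{5}$$

*Step 3: Reduction to a cube.* The subspace in Lemma 1 is rational. It therefore has a basis of integer combinations of vectors of loops at $s_*$. By concatenation, we obtain loops $u_j^0,u_j^1$ at $s_*$, for $1\le j\le D$, such that:

- $u_j^0$ and $u_j^1$ have the same letter counts;
- the $D$ vectors $N(s_*,u_j^1)-N(s_*,u_j^0)$ are linearly independent.

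For $\xi\in\{0,1\}^D$, put $w(\xi)=u_1^{\xi(1)}\cdots u_D^{\xi(D)}$. These are distinct words of a common length $m$.

Scan a string after its prefix $u$. Whenever the product state is $s_*$ and no trial is in progress, begin a *trial* consisting of the next $m$ symbols. A trial equal to some $w(\xi)$ is called a *slot*. Changing the value of $\xi$ in a slot preserves the letter counts, the subsequent product states, and the positions of all trials. Thus $T$ is partitioned into *cubes*, where a cube with $r$ slots is a copy of $(\{0,1\}^D)^r$.

From any stage of the scan, some word of at most $2m+|Q|$ symbols completes a slot. Under $P$, each stretch of this length therefore completes a slot with conditional probability at least $c$. The probability of fewer than $cn$ slots is then exponentially small, for a suitable $c$. The type class has probability at least $(n+1)^{-\alpha}$, so at most one quarter of $T$ has so few slots.

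Consequently, there is a cube with $r\ge cn$ slots of which at least half is rejected. We work in this cube from now on. Let $Z(x)\in\mathbb Z^D$ be the sum of the slot values of $x$. By (5) and linear independence,
$$\|Z(x)-Z(x')\|_\infty\le Cn\sqrt\varepsilon\quad\text{for all rejected }x,x'. \tag{6}$$

*Step 4: Reduction to one pass.* Among the rejected strings of the cube, choose the most frequent list of states at which the passes begin. Let $X$ be the set of rejected strings with this list. By (3), the density of $X$ in the cube is at least $1/(2n^D)$.

Run the $p$ passes simultaneously from the chosen states, adding their outputs. This gives a one-pass machine $U'$ with $K^p$ states. Suppose that $x\in X$, and that $x'$ in the cube leads $U'$ to the same final state with no larger accumulator. Each simulated pass on $x'$ then ends where the next one begins. The simulation is thus the true run on $x'$, and $x'\in X$.

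*Step 5: An exchange argument.* We label the runs of $U'$ by extreme counts. Labeling states in this way is a device from lower bounds for deterministic approximate counting [12], [13]. Here it must also accommodate the accumulator.

Put $\ell=\lceil1/\varepsilon\rceil$. Form $q=\lfloor r/\ell\rfloor$ disjoint *windows* of $\ell$ consecutive slots. Note that $q\ge cn\varepsilon\ge c\log n$.

Fix a window and the state in which $U'$ enters it. For two fillings $\xi,\xi'$ of its first $t$ slots, write $\xi'\preceq\xi$ if they lead to the same state and $\xi'$ adds no more to the accumulator than $\xi$ does. Let $Z_t(\xi)$ be the sum of the $t$ slot values, and define
$$Y_t(\xi)=\max_{\xi'\preceq\xi}Z_t(\xi'),$$
with the maximum taken separately in each coordinate. Appending the same slot value preserves $\preceq$. Hence each coordinate of $Y_t-Z_t$ is nonnegative and nondecreasing in $t$. The process $Y_t$ has the form required in Lemma 2, with
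$$\sum_t\|e_t\|_1=\|Y_\ell-Z_\ell\|_1.$$
Call this number the *defect* of the window.

Take $x\in X$ and a coordinate $j$. In every window, replace the filling by one that attains the maximum in coordinate $j$. The states at the window boundaries are unchanged, and the accumulator does not increase. By Step 4, the new string is in $X$. By (6), summed over $j$, the defects of $x$ total at most $Cn\sqrt\varepsilon$. This is at most $\beta q\sqrt\ell/2$ for a constant $\beta\ge1$.

Call a window *good* if its defect is at most $\beta\sqrt\ell$. We have shown that every $x\in X$ has at least $q/2$ good windows.

Now let $x$ be uniform in the cube. Choose a constant $\eta\in(0,1)$ so small that $2^q\eta^{q/2}<1/(2n^D)$, and condition on all slots before a given window. By Kolmogorov's inequality, there is a constant $L$ such that, except with probability $\eta/2$, every coordinate of every $Z_t$ is within $L\sqrt\ell$ of $t/2$. If the window is also good, every coordinate of $Y_t$ is within $(L+\beta)\sqrt\ell$ of $t/2$. Let $B_t$ be the set of possible values of $Y_t$ in this box.

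For a fixed state after slot $t$, the vector $Y_t$ is a nondecreasing function of the accumulator. Its values form a chain, so they have distinct coordinate sums. Therefore $|B_t|\le CK^p\sqrt\ell$. By Lemma 2 and (3), the window is good with conditional probability at most
$$\frac\eta2+C\big(K^p\ell^{-(D-1)/2}\big)^{1/D}\le\frac\eta2+C\gamma^{1/D}\le\eta,$$
provided that $\gamma$ is small enough.

The probability of at least $q/2$ good windows is thus at most $2^q\eta^{q/2}<1/(2n^D)$. This contradicts the density of $X$. ∎

**Proof of Theorem 2:** A machine with $j$ reachable states has $(j-1)!$ distinct labelings in which its initial state is labeled 1. There are thus at most $j^{\alpha j}/(j-1)!$ such machines up to isomorphism. Summing over $j\le k$ and using $R_k\le k|\mathcal F_k|$ gives the upper bound.

For the lower bound we use permutation machines. Their representation theory has also been used to prove hardness of learning automata [14]. By Dixon's theorem [15], two uniformly random permutations of $k$ points generate the alternating or the symmetric group with probability tending to 1. Hence there are at least $(1-o(1))(k!)^{\alpha-1}$ tuples $(\sigma_a)_{a\in A}$ that generate one of these groups, no two of them simultaneously conjugate. Each tuple, with each initial state, defines a member of $\mathcal F_k$.

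Let $G$ be the finite group generated by the joint action of the letters on all these machines. The product state determines an element of $G$, and every closed class maps onto $G$. For a given tuple, the state indicators, taken over all initial states, are the matrix coefficients of a permutation representation of $G$.

For $k\ge7$, this action is doubly transitive. The representation is therefore the sum of the trivial one and an absolutely irreducible one of dimension $k-1$. Suppose that two tuples $\sigma,\sigma'$ gave equivalent representations. The kernels would coincide, so $\sigma_a\mapsto\sigma'_a$ would extend to an automorphism of the alternating or symmetric group. For $k\ge7$, every such automorphism is conjugation by a permutation, contrary to the choice of tuples.

Matrix coefficients of inequivalent irreducible representations are linearly independent. Each tuple thus contributes $(k-1)^2$ dimensions to $W(Q)$. Stirling's formula gives the estimate for $D_k$. ∎

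The remaining proofs use a standard bound on type classes; see [16].

**Lemma 3:** Suppose that a discriminator on a machine $M$ with at most $k$ states accepts $x$, and accepts at most $e^{nh}$ strings in all. Then
$$n\hat H(x\mid M)\le\tau_n\triangleq nh+(\alpha+1)k\log(n+1).$$

*Proof:* List, for each state, the letters read there. Keep the last letter of each list in place and permute the others. By the usual last-exit argument for Eulerian trails, following the new lists produces a string with the same counts, which is also accepted. The number of strings obtained is at least
$$\prod_{z:N_z>0}\frac{(N_z-1)!}{\prod_aN_{za}!}\ge(n+1)^{-(\alpha+1)k}e^{n\hat H(x\mid M)}.\qquad∎$$

**Proof of the Corollary:** Take $\lambda=1/2$, let the accumulator hold $-L(x)$, and accept if $L(x)\log2\le\tau_n+n\varepsilon$. Lemma 3 gives (1). At most $2e^{\tau_n+n\varepsilon}$ strings are accepted, so (2) holds with slack $C\varepsilon$. Apply Theorem 1. ∎

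**Proof of Theorem 3:** Here the constants depend only on $\alpha$ and $k$. Put $\ell=\lceil C_1\varepsilon^{-1}\log(1/\varepsilon)\rceil$, with $C_1$ large.

Both constructions cut the input into blocks of at most $\ell$ symbols. Each block receives a score determined by its count vector, the empty block having score zero. The machine stores the count vector of the current block and outputs the change in its score. The accumulator $G(x)$ is then the sum of the scores of all blocks, including an unfinished one. The machine accepts if $G(x)\ge-\tau_n$.

In each case we shall show that
$$\sum_{x\in A^n}e^{G(x)}\le\ell^{\,C(n/\ell+1)}, \tag{7}$$
with $C$ independent of $C_1$. Then $\log|S_U|\le\tau_n+C(n/\ell+1)\log\ell$. This gives (2) when $C_1$, and then $C_0$, are large enough.

*Part a).* Run all machines with at most $k$ states, which takes a constant number of states. A symbol on which any of them changes its strongly connected component forms a block by itself. There are at most $C$ such symbols. Apart from this rule, a block ends when its length reaches $\ell$.

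The score of a block $w$ is the maximum of $\log P_\theta(w)$ over all $M\in\mathcal F_k$ and all sources on $M$. For this purpose each $M$ is restarted at the beginning of the block.

A single symbol has score zero. During any longer block, a competitor stays in one component. Redirecting the transitions that leave this component into self-loops gives a member of $\mathcal F_k$ with the same run on the block. Hence $G(x)\ge-n\hat H(x\mid M)$ for every competitor $M$, and (1) follows from Lemma 3.

At most $|\mathcal F_k|(\ell+1)^{\alpha k}$ sources are needed as maximizers. The exponentials of the scores of all words of length at most $\ell$ therefore sum to at most $\ell^C$. There are at most $n/\ell+C$ blocks, and (7) follows.

To count the states, we claim that the functions $w\mapsto1\{z_0w=z\}$ on $A^*$, taken over all members of $\mathcal F_k$, span a space of dimension at most $kR_k$. A finite formal combination $\Lambda=\sum c_ww$ acts on functions on the states of a machine by
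$$(\Lambda\phi)(z)=\sum c_w\phi(zw).$$
Choose a closed class $Q$ and a basis of $W(Q)$ consisting of state indicators. Requiring $\Lambda$ to annihilate each of these indicators on its own machine imposes at most $kR_k$ linear conditions. Such a $\Lambda$ annihilates $W(Q)$. By strong connectivity, $Q$ maps onto the state set of every $M\in\mathcal F_k$. Hence $\Lambda$ acts as zero on every $M$, which proves the claim.

It follows that at most $\alpha kR_k$ coordinates of the count vector determine all the others. Since $D_k\ge\alpha$, we have $\alpha kR_k\le2kD_k+\alpha k\le3kD_k$. Thus $O(\ell^{3kD_k})$ states suffice.

*Part b).* Call a source *regular* if all its probabilities $\theta(a\mid z)$ are at least $1/(2\alpha)$. We first show that every $x$ required by (1) satisfies $\log P_\theta(x)\ge-\tau_n$ for some regular source on a member of $\mathcal F_k$.

Let $M$ be the competitor that accepts $x$, and let $\hat\theta$ be the maximum-likelihood source on $M$.

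Suppose first that $\log\alpha-\hat H(x\mid M)\ge2\lambda_k\log\alpha$. The average of $\hat\theta$ and the uniform source is regular. By concavity, it gives $x$ log-probability at least $-nh$.

Suppose instead that $\log\alpha-\hat H(x\mid M)<2\lambda_k\log\alpha$. By Pinsker's inequality, a state $z$ with some $\hat\theta(a\mid z)<1/(2\alpha)$ contributes at least $N_z/(2\alpha^2n)$ to the left side. Thus $\hat\theta(\cdot\mid z)\ge1/(2\alpha)$ whenever $N_z\ge n(2\alpha)^{-k}/k$. Each successor of such a state has count at least $N_z/(2\alpha)-1$. By induction, for large $n$, a state at distance $j\le k-1$ from a most frequent state has count at least
$$n(2\alpha)^{-j}/k-2\ge n(2\alpha)^{-k}/k.$$
So $\hat\theta$ is itself regular, and Lemma 3 applies.

The universal machine now runs the product machine without restarting it. The score of a block is its largest log-probability under a regular source on some $M\in\mathcal F_k$, starting from the state of $M$ at the beginning of the block. By the preceding argument, (1) holds however the blocks are cut.

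A regular source drives an irreducible chain on each closed class $Q$. Let $\mu_{Q,M,\theta}$ be the stationary mean of the one-step increment of the count vector. It is Lipschitz in $\theta$, being a rational function without poles on the compact convex set of regular sources. Put $\Gamma=C_2\sqrt{\ell\log\ell}$, and cut blocks as follows.

- A block that starts outside the closed classes has length $\lceil C_2\log\ell\rceil$. It is *exceptional* if it also ends outside them.
- A block $w$ that starts at $s\in Q$ ends, and is *exceptional*, as soon as
$$\big\|N(s,w)-|w|\,\mu_{Q,M,\theta}\big\|_\infty>\Gamma$$
for every $M$ and every regular $\theta$. Otherwise it ends at length $\ell$.

Under any regular source, a block is exceptional with probability at most $\ell^{-C_3}$, where $C_3$ can be made arbitrarily large by increasing $C_2$. For the first kind of block, this holds because a word of bounded length leads from any state into a closed class. For the second kind, the Poisson equation of the chain expresses $N(s,w)-|w|\mu_{Q,M,\theta}$ as a martingale with bounded increments plus a bounded term. The bounds are uniform over regular sources, and Azuma's inequality applies. We choose $C_1$ after $C_2$, so that all blocks have length at most $\ell$.

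The regular sources have a $1/\ell$-net of at most $\ell^C$ regular sources. Passing to the nearest net point changes the probability of a block by a bounded factor. From a given state, the exceptional blocks form a prefix-free set. For large $C_2$, the exponentials of their scores therefore sum to at most $1/2$. The corresponding sum over all words of length at most $\ell$ is at most $\ell^C$.

An input has at most $n/\ell+2$ nonexceptional blocks. Each run of exceptional blocks contributes a factor of at most $\sum_{j\ge0}2^{-j}=2$ to the sum in (7). This proves (7).

It remains to count the states. Blocks of the first kind require only $O((\log\ell)^C)$ states. For an unfinished block of the second kind, fix its initial and current product states and its length $t<\ell$. By Lemma 1, its count vector lies in an affine space of dimension at most $D_k+\alpha-1$. It also lies within $\Gamma$ of some $t\mu_{Q,M,\theta}$.

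Taking an $\ell^{-1/2}$-net of sources, we cover these vectors by $O(\ell^{(\alpha-1)k/2})$ boxes of side $O(\Gamma)$. Each box contains $O(\Gamma^{D_k+\alpha-1})$ integer points of the affine space. The number of states is therefore
$$O\big(\ell^{\,1+(\alpha-1)k/2}(\ell\log\ell)^{(D_k+\alpha-1)/2}\big)=O\big((\ell\log\ell)^{e_k}\big).\qquad∎$$

## References

[1] J. Ziv, "Compression, tests for randomness and estimating the statistical model of an individual sequence," in *Sequences*, R. M. Capocelli, Ed., Springer, 1990.

[2] M. J. Weinberger, J. Ziv, and A. Lempel, "On the optimal asymptotic performance of universal ordering and of discrimination of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, 1992.

[3] M. J. Weinberger, N. Merhav, and M. Feder, "Optimal sequential probability assignment for individual sequences," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[4] O. Kosut and L. Sankar, "Asymptotics and non-asymptotics for universal fixed-to-variable source coding," arXiv:1412.4444.

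[5] N. Iri and O. Kosut, "Fine asymptotics for universal one-to-one compression of parametric sources," arXiv:1612.06448.

[6] E. Meron and M. Feder, "Finite-memory universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[7] R. Dar and M. Feder, "Finite-memory prediction as well as the empirical mean," arXiv:1102.2836.

[8] T. Gagie, "On the space complexity of one-pass compression," arXiv:cs/0611099.

[9] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *Proc. FOCS*, 2023.

[10] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," arXiv:1612.02526.

[11] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454.

[12] M. Ajtai et al., "The white-box adversarial data stream model," *Proc. PODS*, 2022.

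[13] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," *Proc. SODA*, 2025.

[14] G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee, "On the statistical query complexity of learning semiautomata: a random walk approach," preprint, 2025.

[15] J. D. Dixon, "The probability of generating the symmetric group," *Math. Z.*, vol. 110, 1969.

[16] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. B*, vol. 17, 1955.
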